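# Visibility among Many Random Obstacles: The Gaussian Free Field and the Best Spots for Hiding and Surveillance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area seen by an agent measures both how well it can watch and how easily it can be detected. This paper describes that area, as a function of position, in heavy clutter. The environment is a planar Poisson field of independent, isotropic convex obstacles of size $\varepsilon$ and density $1/\varepsilon$, and the sensor has a fixed finite range. As $\varepsilon\to0$, the fluctuations of the visible area converge to a log-correlated Gaussian field whose small-scale limit is the Gaussian free field. With $L=\log(1/\varepsilon)$, the largest visible area in a fixed square is
$$m+\sqrt\varepsilon\,\Big(sL+\sigma\sqrt{2L}-\tfrac34\,s\log L+o_{\mathbb P}(\log L)\Big),$$
with explicit constants. The first and third terms are those of the free field. The second comes from overlaps between distant shadows. The smallest visible area has a limit law governed by close pairs of obstacles. With high probability, $N$ obstacles create at least $N^{2-o(1)}$ local extrema, yet a multiscale search with no map attains a $1-o(1)$ fraction of the optimal gain over $m$ from $N^{o(1)}$ measurements.

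## 1. Introduction

An agent that does not know where its adversary is can still judge a position by the area it sees from there. A large area is good for surveillance and, because sight is symmetric, a small one is good for hiding. Banzal, Cortés and Martínez [6] study this visibility metric in obstacle-rich polygonal environments, including for sensors of limited range. They compute its directional derivatives, ask what its local extrema are and how to reach them, and propose a randomized descent method aimed at local optima.

Their analysis is local, and their Lipschitz bound grows with the number of reflex vertices. It leaves open what the metric looks like when obstacles are numerous, how much the best position gains, and how local optima compare with it. We answer these questions for the standard model of random clutter, in the regime where obstacles become small and numerous while the mean length of a line of sight stays fixed.

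Our starting point is the derivative formula of [6], in which each occluding vertex enters with the reciprocal of its distance. The same $1/r$ law governs the shadow of a small obstacle, and in the plane, white noise convolved with $1/r$ is the Gaussian free field [14].

### Literature Review

Optimization of the visible area in a given polygon has been approached through gradient flows [12], discrete-time descent [6], and sampling when the polygon is known [11].

Visibility in a random forest goes back to Pólya [19]; see also [21]. Calka, Michel and Porret-Blanc [10] determine tail and extreme-value behavior of the longest line of sight from a fixed point. Mu and Sapozhnikov give sharp bounds on the probability of long sight lines [16] and first-order asymptotics of the maximal visibility in a large ball [17]. These works concern lengths of sight lines. We know of no earlier result on the fluctuation field or the extrema of the visible area as the observer moves.

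The correction $-\frac34\log L$ is familiar from log-correlated Gaussian fields [9, 15] and originates in Bramson's work [8]. Those theorems do not apply here. The visible area is a nonlinear functional of a Poisson process, it is not Gaussian at the scale of the obstacle spacing, and its maximum has an additional term.

We borrow three techniques:

- the separation of the first Poisson chaos [13];
- the second-moment method with a barrier, in the form of [3] and surveyed in [5];
- level-by-level search, as used for branching random walks [1, 4].

### Statement of Contributions

Throughout, the obstacles form an isotropic Poisson field of convex bodies with inner and outer radii comparable to $\varepsilon$ and density $1/\varepsilon$. The sensor range is finite, and the agent chooses its position in a fixed square.

Our main tool is a uniform decomposition of the visible area into two fields (Proposition 4.5). The *shadow field* adds up individual shadows. It is log-correlated down to the obstacle spacing $\sqrt\varepsilon$. The *overlap field* corrects for shadows that cover each other. It has bounded variance and decorrelates at the much smaller obstacle size $\varepsilon$.

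The overlap field vanishes under spatial averaging, which gives the free-field limit (Theorem 5.1). It does not vanish at the optimum, where it produces the second term of the expansion for the best surveillance spot (Theorem 5.2, our main result). Hiding follows a different mechanism: the best spot is created by two obstacles that are only $O(\varepsilon)$ apart (Theorem 5.3).

Finally, poor local extrema occur within distance $\varepsilon^{1-o(1)}$ of any given position, with high probability (Theorem 5.4). A multiscale search nevertheless finds a nearly optimal surveillance spot from few measurements (Theorem 5.5).

## 2. Preliminaries

### 2.A. Notation

We write $\mu$ for area, $\mathbb B_r(x)$ for the open disc, and $e_\theta$ for the unit vector of angle $\theta$. All limits are as $\varepsilon\to0$, and
$$L=\log(1/\varepsilon),\qquad \tau=(\log L)^{2/3}.$$
Constants $c,C>0$ do not depend on $\varepsilon$, positions or scales. The symbol $L^{-\infty}$ denotes a quantity that is $O(L^{-k})$ for every $k$.

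An event holds *with high probability* (w.h.p.) if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if, for every $k$, its probability is at least $1-\varepsilon^k$ for small $\varepsilon$; constants appearing in the event may depend on $k$. Any $\varepsilon^{-C}$ such events, with uniform bounds, hold simultaneously w.o.p.

A family of random variables $Z$ is *light* if $\mathbb Ee^{t|Z|}\le C_t$ for every $t>0$. In that case $\mathbb P(|Z|>a\log L)=L^{-\infty}$ for each fixed $a>0$.

### 2.B. Concentration and Poisson Integrals

Let $Z_i$ be independent and centered, with $|Z_i|\le B$ and $\sum\operatorname{Var}Z_i\le v$. Bennett's inequality [7] gives, w.o.p.,
$$\Big|\sum Z_i\Big|\le C(\sqrt{vL}+BL),\tag{2.1}$$
$$\Big|\sum Z_i\Big|\le CB\qquad\text{if } v\le\varepsilon^cB^2.\tag{2.2}$$
We also use these bounds when $|Z_i|\le B$ holds only w.o.p. In all such uses the number of terms and their fourth moments are at most $\varepsilon^{-C}$, so truncating and recentering has negligible effect.

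Let $\eta$ be a Poisson process with non-atomic intensity $\nu$. Put $I(f)=\int f\,d(\eta-\nu)$ and $\varphi(t)=e^t-1-t$. For bounded $f$ supported on a set of finite measure,
$$\log\mathbb Ee^{I(f)}=\int\varphi(f)\,d\nu\tag{2.3}$$
(see [13]). Hence (2.1) also holds for $I(f)$, with $B=\sup|f|$ and $v=\int f^2d\nu$.

For $f\ge0$, let $\mathbb P_f$ be the law with density proportional to $e^{-I(f)}$. Under it, $\eta$ is Poisson with intensity $e^{-f}\nu$. We always center $I$ with the original $\nu$. By (2.3),
$$\sup|g|+\int g^2d\nu+\int|g|f\,d\nu\le C\quad\Longrightarrow\quad I(g)\text{ is light under }\mathbb P_f.\tag{2.4}$$
We also use the bound in the $1$-Wasserstein distance [18, Corollary 3.4]
$$d_W\big(I(g),\mathcal N(0,1)\big)\le\Big|1-\int g^2d\nu\Big|+\int|g|^3d\nu.\tag{2.5}$$

### 2.C. Gaussian Random Walks

Let $W$ be a random walk from $0$ with standard normal steps. For $q,u,v\ge1$, the ballot estimate [2, Section 2] states
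$$\mathbb P\Big(\max_{i\le q}W_i\le u,\ W_q\ge u-v\Big)\le Cuv^2q^{-3/2}.\tag{2.6}$$
For an interval $J$, the cycle lemma [20] gives
$$\mathbb P\big(W_i\le\tfrac iqW_q\ \text{for all } i\le q,\ W_q\in J\big)=\tfrac1q\,\mathbb P(W_q\in J).\tag{2.7}$$

## 3. Problem Formulation

Let $K$ be a random compact convex set with rotation-invariant law $Q$. Assume $\mathbb B_{c_0}(0)\subset K\subset\mathbb B_{C_0}(0)$ for constants $c_0,C_0>0$. A uniformly rotated convex polygon is an example. Let $b_K(u)$ be the width of $K$ perpendicular to $u\neq0$. Its law does not depend on $u$. We normalize $\mathbb Eb_K=1$ and put $\beta=\mathbb Eb_K^2$.

Let $\eta$ be a Poisson process of pairs $p=(z,K)$ with intensity $\nu=\varepsilon^{-1}dz\,Q(dK)$. Each pair defines an obstacle $z+\varepsilon K$ with center $z$. Obstacles may overlap. The free space $\mathcal F$ is the complement of the union of their interiors, and a segment *meets* an obstacle if it meets its interior. A segment of length $t$ meets a Poisson number of obstacles with mean $t+\varepsilon\,\mathbb E\mu(K)$, so the mean free path is $1$.

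Fix a sensor range $R\in(0,\infty)$ and a closed square $D$. On average $D$ contains $N=\mu(D)/\varepsilon$ centers. The visibility metric is
$$V(x)=\mu\{y\in\mathbb B_R(x): [x,y]\subset\mathcal F\}.$$
This is the limited-range metric of [6] when the adversary may be anywhere.

Define
$$G(r)=\int_{\min(r,R)}^Rte^{-t}dt,\qquad \Phi(u,K)=\frac{b_K(u)\,G(|u|)}{|u|},\qquad \kappa(t,u)=\int_0^t\mathbb E\,(b_K-|u|r)_+\,dr,$$
and the constants
$$m=2\pi G(0),\qquad s=G(0)\sqrt{2\pi\beta},$$
$$\sigma^2=2\pi\int_{\mathbb R}\int_0^R\!\!\int_0^Rtt'e^{-t-t'}\varphi\big(\kappa(\min(t,t'),u)\big)\,dt\,dt'\,du.$$
Since $0<\kappa\le C/(1+|u|)$ for $0<t\le R$, we have $0<\sigma<\infty$. Also $\mathbb EV(x)=m+O(\varepsilon)$.

We address the following questions.

- **Q1 Landscape:** What is the limit of $V$ as a random function of position?
- **Q2 Best spots:** What are its largest and smallest values?
- **Q3 Local extrema:** How many are there, and how good need they be?
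- **Q4 Search:** Can a nearly optimal surveillance spot be found from few measurements of $V$?

## 4. The Structure of Visibility in Clutter

### 4.A. Shadows and Overlaps

For a set $A$ of pairs, define $\psi(A)$ by
$$\mathbf 1\{\eta(A)=0\}=e^{-\nu(A)}-e^{-\nu(A)}\big(\eta(A)-\nu(A)\big)+\psi(A).\tag{4.1}$$
Then $\psi(A)$ is centered. With $\omega=\nu(A\cap A')$, the two void indicators have covariance $e^{-\nu(A)-\nu(A')}(e^\omega-1)$. Moreover, $\operatorname{Cov}(\mathbf 1\{\eta(A)=0\},\eta(A'))=-e^{-\nu(A)}\omega$. Therefore
$$\operatorname{Cov}(\psi(A),\psi(A'))=e^{-\nu(A)-\nu(A')}\varphi(\omega).\tag{4.2}$$

Let $A^r(x,\theta,t)$ be the set of pairs with $|z-x|\ge r$ whose obstacle meets $[x,x+te_\theta]$. Put
$$\xi^r(x,\theta)=\int_0^R\psi(A^r(x,\theta,t))\,t\,dt,\qquad X^r(x)=\varepsilon^{-1/2}\int_0^{2\pi}\xi^r(x,\theta)\,d\theta.$$
The **overlap field** is $X=X^{r_1}$, where $r_1=L^{-4}$.

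Let $\chi$ equal $0$ on $[0,1]$ and $1$ on $[2,\infty)$, and be linear in between. The **shadow field** is
$$Y(x)=-I(f_x),\qquad f_x(z,K)=\frac{\sqrt\varepsilon}{s}\,\chi\Big(\frac{|z-x|}{\sqrt\varepsilon}\Big)\,\Phi(z-x,K).$$
Since $G$ and the width function are Lipschitz,
$$0\le f_x\le \frac{C\sqrt\varepsilon}{|z-x|},\qquad|\nabla_xf_x|\le\frac{C\sqrt\varepsilon}{|z-x|^2}.\tag{4.3}$$

W.o.p., every disc of radius $\sqrt\varepsilon$ in a fixed bounded region contains at most $L$ centers. The integral $\int f_x\,d\nu$ does not depend on $x$. Summing (4.3) over the centers thus bounds the Lipschitz constant of $Y$ by $CL^2/\sqrt\varepsilon$. In particular, w.o.p., throughout such a region,
$$|Y(x)-Y(x')|\le1\qquad\text{whenever }|x-x'|\le\sqrt\varepsilon L^{-3}.\tag{4.4}$$

The centers in $A^r(x,\theta,t)$ lie in a strip of width $C\varepsilon$. This gives three facts.

- **(G1)** $\nu(A^r(x,\theta,t))=t+O(r+\varepsilon)$, and $\nu(A^r\setminus A^{r'})\le Cr'$ for $r<r'$.
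- **(G2)** Two such sets with directions $\theta,\theta'$ intersect in measure at most $C\min(1,\varepsilon/|\sin(\theta-\theta')|)$.
- **(G3)** If $r\ge\sqrt\varepsilon$, the centers in $A^r(x,\theta,R)$ are seen from $x$ within angle $C\varepsilon/r$ of $\theta$.

By (G3), we can cut the circle of directions into an even number of arcs of length comparable to $\varepsilon/r$, called *$r$-blocks*, so that nonadjacent blocks involve disjoint sets of pairs. We apply (2.1) and (2.2) to odd and even blocks separately.

Covering all rays from $x$ by $C/\varepsilon$ strips of width $C\varepsilon$, Poisson tails give, w.o.p. and for all $\theta$,
$$\eta(A^0(x,\theta,R))\le L,\qquad \eta\big(A^0(x,\theta,R)\setminus A^{2\varepsilon^{1/3}}(x,\theta,R)\big)\le C.\tag{4.5}$$

### 4.B. The Overlap Field

We first show that overlaps involving nearby obstacles are negligible.

**Lemma 4.1** (Only distant overlaps matter). *For each $x$, $|X^{\sqrt\varepsilon}(x)-X(x)|\le C$ w.o.p.*

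*Proof.* Let $\sqrt\varepsilon\le r<r'\le r_1$. For two segments from $x$, let $A,B$ be their sets with cutoff $r$, and $A',B'$ those with cutoff $r'$. Put $\omega=\nu(A\cap B)$ and $\omega'=\nu(A'\cap B')$. By (4.2), the covariance of $\psi(A)-\psi(A')$ and $\psi(B)-\psi(B')$ equals
$$e^{-\nu(A)-\nu(B)}\big(\varphi(\omega)-\varphi(\omega')\big)+\big(e^{-\nu(A)}-e^{-\nu(A')}\big)\big(e^{-\nu(B)}-e^{-\nu(B')}\big)\varphi(\omega').$$
By (G1) this lies in $[0,Cr'\omega]$. Integrating with (G2), the contributions of the $r$-blocks to $X^r-X^{r'}$ have variances summing to at most $Cr'L$. Moreover, with $t=R$ in the sets,
$$|\xi^r-\xi^{r'}|\le C\big(1+\eta(A^r\setminus A^{r'})+r'\eta(A^{r'})\big).$$

Suppose first that $r'=2r\le2\varepsilon^{1/3}$. By (4.5), each block contributes at most $B_r=C(\sqrt\varepsilon/r+\varepsilon^{1/10})$ in absolute value. Since $Cr'L\le\varepsilon^cB_r^2$, (2.2) gives $|X^r-X^{2r}|\le CB_r$ w.o.p. These bounds sum to $O(1)$ over $r=2^i\sqrt\varepsilon\le\varepsilon^{1/3}$.

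It remains to pass from $r\asymp\varepsilon^{1/3}$ to $r'=r_1$. Here (2.1) applies with $B=CL\varepsilon^{1/6}$ and $v=CL^{-3}$, and gives $O(1/L)$. ∎

**Lemma 4.2** (Covariance of the overlap field).

1. *$\operatorname{Var}X(x)=\sigma^2+O(L^{-3})$.*
2. *For every $r\ge0$, $\ 0\le\operatorname{Cov}(X^r(x),X^r(x'))\le C\varepsilon L/|x-x'|$.*
3. *If $|x-x'|\le\varepsilon L^{-6}$, then $|X(x)-X(x')|\le1$ w.o.p.*

*Proof.* (1) Consider segments from $x$ with lengths $t,t'$ and directions $\theta,\theta+\varepsilon u$. Let $\omega$ be the measure of the intersection of their sets. By (G3), $\omega=0$ unless $|u|\le C/r_1$.

For such $u$, fix $K$ and the coordinate $\rho\in[r_1+C\varepsilon,\min(t,t')-C\varepsilon]$ of the center along the first segment. The obstacle meets both segments exactly when the transverse coordinate lies in an interval of length $\varepsilon\big((b_K-|u|\rho)_++O(\varepsilon L^C)\big)$. Hence $\omega=\kappa(\min(t,t'),u)+O(r_1)$.

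Both $\omega$ and $\kappa$ are at most $C/(1+|u|)$. So for all $u$,
$$|\varphi(\omega)-\varphi(\kappa)|\le\frac C{1+|u|}\min\Big(r_1,\frac1{1+|u|}\Big).$$
The integral of this bound is $O(r_1\log(1/r_1))=O(L^{-3})$. Integrating (4.2) proves (1).

(2) Let $\alpha=\theta'-\theta$. If one obstacle meets both segments, then $x'$ is within $C\varepsilon+R|\sin\alpha|$ of the line of the first. For fixed $\alpha$, this confines $\theta$ to a set of measure $C(\varepsilon+|\sin\alpha|)/|x-x'|$. By (4.2) and (G2), the covariance is nonnegative and at most
$$\frac{C}{\varepsilon|x-x'|}\int_0^{2\pi}\min\Big(1,\frac\varepsilon{|\sin\alpha|}\Big)^2(\varepsilon+|\sin\alpha|)\,d\alpha\le\frac{C\varepsilon L}{|x-x'|}.$$

(3) Corresponding sets $A,A'$ at $x,x'$ are translates of each other, and $\nu(A\triangle A')\le C|x-x'|/\varepsilon\le CL^{-6}$. By (4.2), $\mathbb E(\psi(A)-\psi(A'))^2\le CL^{-6}$. The same $r_1$-blocks serve for both points. Apply (2.1) with $v=CL^{-6}/r_1=CL^{-2}$ and $B=C\sqrt\varepsilon L^5$. ∎

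**Lemma 4.3** (Gaussian exponential moments). *On any disc of radius $\sqrt\varepsilon$ there are centered variables $\bar X(x)$ such that $|X(x)-\bar X(x)|\le\varepsilon^{1/9}$, both w.o.p. and in mean-square norm, and for $|\lambda|,|\lambda'|\le L$,*
$$\log\mathbb Ee^{\lambda\bar X(x)+\lambda'\bar X(x')}=\tfrac12\operatorname{Var}\big(\lambda X(x)+\lambda'X(x')\big)+O(\varepsilon^{1/10}).$$

*Proof.* For a set $\Theta$ of directions, (2.1) applied to $r_1$-blocks shows that
$$\Big|\varepsilon^{-1/2}\int_\Theta\xi^{r_1}(x,\theta)\,d\theta\Big|\le L^C\big(|\Theta|^{1/2}+\sqrt\varepsilon\big)\tag{4.6}$$
w.o.p. The same bound holds in mean-square norm.

Cut the plane into $\lceil\varepsilon^{-1/4}\rceil$ equal sectors with apex at the center of the disc. Let $\Theta_i$ be the arc of directions of sector $i$, shortened by $C\sqrt\varepsilon/r_1$ at each end. For every $x$ in the disc, the contribution $X_i(x)$ of $\Theta_i$ to $X(x)$ depends only on the centers in sector $i$.

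By (4.6), each $X_i(x)$ and the remainder $X(x)-\sum_iX_i(x)$ are at most $L^C\varepsilon^{1/8}$. Truncate each $X_i(x)$ at $\varepsilon^{1/9}$, recenter, and let $\bar X(x)$ be the sum. The sectors are independent. A centered variable $Z$ with $|Z|\le\delta\le1$ satisfies $\log\mathbb Ee^Z=\frac12(1+O(\delta))\mathbb EZ^2$. Apply this with $\delta=CL\varepsilon^{1/9}$ and sum over the sectors. ∎

By Chernoff's bound, for $0\le u\le C\sqrt L$,
$$\mathbb P(\pm X(x)\ge u)\le2e^{-u^2/(2\sigma^2)}.\tag{4.7}$$
In particular $|X(x)|\le C\sqrt L$ w.o.p. The next result shows that the union bound based on (4.7) is essentially sharp.

**Lemma 4.4** (Extremes of the overlap field). *Let $\Xi$ consist of $M$ points in a disc of radius $\sqrt\varepsilon$, at mutual distances at least $\varepsilon e^{\sqrt L}$, with $cL\le\log M\le L$. Then, for either sign,*
$$\mathbb P\Big(\max_\Xi(\pm X)<\sigma\sqrt{2\log M}-4\tau\Big)=L^{-\infty}.$$

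*Proof.* We treat the plus sign; the other is identical. Define $\lambda\asymp\sqrt L$ by $\lambda\sigma^2=\sigma\sqrt{2\log M}-3\tau$. Put
$$w_x=\frac{e^{\lambda\bar X(x)}}{\mathbb Ee^{\lambda\bar X(x)}},\qquad Z=\frac1M\sum_{x\in\Xi}w_x\mathbf 1\{|\bar X(x)-\lambda\sigma^2|\le\tau/2\}.$$

By Lemmas 4.2(1) and 4.3, under the law $w_x\,d\mathbb P$ the variable $\bar X(x)-\lambda\sigma^2$ has logarithmic moment generating function $t^2\sigma^2/2+o(1)$ for $|t|\le\sqrt L$. Hence $\mathbb EZ\ge1-3e^{-\tau^2/(8\sigma^2)}=1-L^{-\infty}$.

For $x\ne x'$, Lemmas 4.2(2) and 4.3 give $\mathbb Ew_xw_{x'}\le1+L^{-\infty}$. Since $\log M\ge\lambda^2\sigma^2/2+3\lambda\tau$, the diagonal contributes to $\mathbb EZ^2$ at most
$$2M^{-1}e^{\lambda^2\sigma^2/2+\lambda\tau/2}\le e^{-\lambda\tau}.$$
Thus $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1-L^{-\infty}$. If $Z>0$, some $\bar X(x)$ is at least $\lambda\sigma^2-\tau/2$. ∎

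### 4.C. A Uniform Decomposition

Let $[x]$ be a point of the grid $\Lambda_*=\varepsilon L^{-7}\mathbb Z^2$ nearest to $x$. The effect of very close obstacles is measured by
$$\Pi(x)=\sum_{(z,K)\in\eta:\ |z-x|<3\sqrt\varepsilon}\frac{\sqrt\varepsilon}{|z-x|}.$$

**Proposition 4.5** (Decomposition of the visibility metric). *W.o.p., simultaneously for all $x$ in a fixed bounded set,*
$$-C-C\,\Pi(x)\le\frac{V(x)-m}{\sqrt\varepsilon}-sY(x)-X([x])\le C.$$

*Proof.* Fix $x_0\in\varepsilon^3\mathbb Z^2$ and delete the obstacles centered in $\mathbb B_{\sqrt\varepsilon}(x_0)$. Let $S^\circ(x)$ be the region then visible from $x$, and let $V^\circ(x)$ be its area.

*(Expansion at $x_0$):* Integrate (4.1) with $A=A^{\sqrt\varepsilon}(x_0,\theta,t)$. By (G1),
$$V^\circ(x_0)=m+O(\sqrt\varepsilon)-I(H)+\sqrt\varepsilon X^{\sqrt\varepsilon}(x_0),\qquad H(p)=\iint e^{-\nu(A)}\mathbf 1\{p\in A\}\,t\,dt\,d\theta.$$

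An obstacle at distance $r\ge\sqrt\varepsilon$ subtends the angle $\varepsilon b_K(z-x_0)/r+O(\varepsilon^2/r^2)$, and rays in this angle first meet it at distance $r+O(\varepsilon)$. Therefore
$$H=\varepsilon\,\Phi(z-x_0,K)+O(\varepsilon^{3/2}/r)\qquad(\sqrt\varepsilon\le r\le R+1),$$
and $H=0$ elsewhere. The error term integrates to $O(\sqrt\varepsilon)$ against $\nu$. By (2.1), it does so against $\eta$ too, w.o.p.

Inserting the cutoff $\chi$ changes the integral against $\nu$ by $O(\sqrt\varepsilon)$. It lowers the integral against $\eta$ by at most $C\sqrt\varepsilon$ for each center with $\sqrt\varepsilon\le r\le2\sqrt\varepsilon$. Together with Lemma 4.1, this proves the claimed inequalities for $V^\circ(x_0)$, with $X(x_0)$ in place of $X([x_0])$.

*(Moving the observer):* Let $|x-x_0|\le\varepsilon^3$. Suppose a remaining obstacle meets exactly one of $[x,y]$ and $[x_0,y]$. Since $K\supset\mathbb B_{c_0}(0)$, the segment $[x_0,y]$ then meets $z+(1+C\varepsilon^2)\varepsilon K$ but not $z+(1-C\varepsilon^2)\varepsilon K$. So either $y$ lies in the larger copy, or its direction lies in a set of measure $C\varepsilon^{5/2}$. There are $O(1/\varepsilon)$ relevant obstacles w.o.p. Hence
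$$\mu\big(S^\circ(x)\triangle S^\circ(x_0)\big)\le C\varepsilon.\tag{4.8}$$

*(Restoring the deleted obstacles):* An obstacle at distance $r$ hides an area of at most $C\varepsilon/r$. Thus $V^\circ(x)-C\sqrt\varepsilon\,\Pi(x)\le V(x)\le V^\circ(x)$. Each center with $\sqrt\varepsilon\le|z-x_0|\le2\sqrt\varepsilon$ contributes at least $1/3$ to $\Pi(x)$.

Finally, replace $Y(x_0)$ by $Y(x)$ using (4.4), and $X(x_0)$ by $X([x])$ using Lemma 4.2(3). Only $\varepsilon^{-C}$ grid points are involved. ∎

### 4.D. The Maximum of the Shadow Field

Put $n=\lceil L/2\rceil$ and $\ell_j=e^{n-j}\sqrt\varepsilon$, so that $\ell_0\asymp1$ and $\ell_n=\sqrt\varepsilon$. For $0\le j\le n$, define
$$Y_j(x)=-I\big(f_x\mathbf 1\{|z-x|\ge\ell_j\}\big),\qquad U_j(x)=Y_j(x)-2j.$$
Then $Y_n=Y$. Let $\Lambda_j$ be a maximal $\ell_j$-separated subset of $D$, so that $|\Lambda_j|\asymp e^{2j}$. For $x\in D$, choose $y_j(x)\in\Lambda_j$ within distance $\ell_j$ of $x$.

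The increments of $Y_j(x)$ come from disjoint annuli and are independent. The restriction $g_j$ of $f_x$ to $\ell_j\le|z-x|<\ell_{j-1}$ satisfies
$$0\le g_j\le Ce^{j-n},\qquad\int g_j^2\,d\nu=1+O(\alpha_j),\qquad\alpha_j=e^{-j}+e^{j-n}.\tag{4.9}$$
By (2.3), for $|t|\le4$ and $i\le j$,
$$\mathbb Ee^{t(Y_j-Y_i)}\asymp e^{t^2(j-i)/2},\qquad\mathbb Ee^{tY_j}\asymp e^{t^2j/2}.\tag{4.10}$$
Write $\mathbb P_x=\mathbb P_{2f_x}$ for the law tilted by $e^{2Y(x)}$.

**Lemma 4.6** (Random walk approximation). *Under $\mathbb P_x$:*

1. *There is a standard Gaussian walk $W$ such that $\max_j|U_j(x)-W_j|$ is light.*
2. *If $|x-y|\le\ell_j$, then $Y_j(x)-Y_j(y)$ is light.*

*Proof.* By (2.4), $U_0$ and all increments of $U$ are light. Increment $j$ has mean $\int g_j(1-e^{-2g_j})\,d\nu-2=O(\alpha_j)$ and variance $1+O(\alpha_j)$. By (2.5), applied with the tilted intensity, its distance from $\mathcal N(0,1)$ is $O(\alpha_j)$. Lemma A.1 gives (1).

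By (4.3), the integrand in (2) is bounded in absolute value by
$$C\sqrt\varepsilon\,\ell_j/(\ell_j+|z-x|)^2,\tag{4.11}$$
so (2.4) applies. ∎

**Proposition 4.7** (Maximum of the shadow field). *Fix $0<a<1/200$, and put $w=a\log L$ and $h=\frac34\log L$. W.h.p.:*

1. *$\sup_DY\le L-h+3w$.*
2. *Some $x\in\Lambda_n$ has $Y(x)\ge L-h-50w$, has no center within distance $4\sqrt\varepsilon$, and satisfies $U_n(x)-U_j(x)\ge-\log L$ for all $\log L\le j\le n$.*

*Proof of (1).* Let $\Omega$ be the event that $U_j(y)\le\log L$ for all $j\le n$ and $y\in\Lambda_j$. By (4.10) with $t=2$, $\mathbb P(\Omega^c)\le CnL^{-2}\to0$.

Fix $x\in\Lambda_n$. By Lemma 4.6, outside an event of $\mathbb P_x$-probability $L^{-\infty}$, the event $\Omega\cap\{U_n(x)\ge-h\}$ forces $\max_jW_j\le2\log L$ and $W_n\ge-\log L$. So (2.6) gives
$$\mathbb P\big(\Omega,\ U_n(x)\ge w-h\big)\le Ce^{-2n}e^{2h-2w}\,\mathbb P_x\big(\Omega,\ U_n(x)\ge-h\big)\le Ce^{-2n}e^{-2w}(\log L)^3.$$

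Let $\operatorname{osc}(x)$ be the maximum of $|Y(x')-Y(x)|$ over a $\sqrt\varepsilon L^{-3}$-net of $\mathbb B_{\sqrt\varepsilon}(x)$. Under $\mathbb P_x$, it is a maximum of $CL^6$ light variables. Hence
$$\mathbb P\big(U_n(x)+\operatorname{osc}(x)\ge-h,\ \operatorname{osc}(x)>w\big)\le Ce^{-2n+2h}\,\mathbb E_x\big[e^{2\operatorname{osc}(x)};\operatorname{osc}(x)>w\big]=e^{-2n}L^{-\infty}.$$
Sum both bounds over $\Lambda_n$ and use (4.4).

*Proof of (2).* Put $i_0=\lceil8w\rceil$, $i_1=i_0+\lceil(\log L)^2\rceil$, $n'=n-i_0$ and $\tilde U_j=U_j-U_{i_0}$. Let $E_x$ be the event that $\mathbb B_{\ell_{n-2}}(x)$ contains no center and
$$\tilde U_j(x)\le w\quad(i_0\le j<i_1),\qquad\tilde U_j(x)\le w-h\quad(i_1\le j\le n),\qquad\tilde U_n(x)\ge-h-w.$$
It depends only on the centers in $\mathbb B_{\ell_{i_0}}(x)$, and it implies the last two properties in (2).

*(One point):* Lemma 4.6 and (2.6) give $\mathbb P_x(E_x)\le C(\log L)^3L^{-3/2}$.

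For a lower bound, condition on the empty disc, which has $\mathbb P_x$-probability at least $c$. This turns the last two increments into bounded constants and leaves the others unchanged, so Lemma 4.6(1) still holds. Apply (2.7) to the steps from $i_0$ to $i_1$ with $J=[-h-1,-h]$, and to the remaining steps with $J=[0,1]$. This gives $\mathbb P_x(E_x)\ge c(\log L)^{-3}L^{-3/2}$.

Since $\mathbb P(E_x)\asymp e^{-2n'}\mathbb E_x[e^{-2\tilde U_n(x)};E_x]$ and $e^{2h}=L^{3/2}$,
$$e^{-3w}\le e^{2n'}\,\mathbb P(E_x)\le e^{3w}.\tag{4.12}$$

*(Two points):* Let $\ell_{j-1}\le|x-x'|<\ell_{j-2}$ with $i_0<j<n$. Put $q=n-j$ and $B'=\mathbb B_{\ell_j}(x')$. We tilt by
$$f=2f_x\mathbf 1\{|z-x|<\ell_{i_0}\}+2f_{x'}\mathbf 1\{z\in B'\}.$$
On $B'$ we have $f_x\le C\sqrt\varepsilon/\ell_j$, so $\int_{B'}f_xf_{x'}\,d\nu\le C$. By (2.3), $\mathbb Ee^{-I(f)}\le Ce^{2n'+2q}$.

The disc $B'$ meets at most three annuli around $x$. Under $\mathbb P_f$, the corresponding increments of $\tilde U(x)$ are light. Its other increments have the same law as under $\mathbb P_x$ and are independent of the centers in $B'$. For $j<i\le n$, increment $i$ of $U(x')$ is light and within distance $C(\alpha_i+e^{j-i})$ of $\mathcal N(0,1)$. By Lemma A.1, the two sequences are approximated, with light errors, by *independent* Gaussian walks of lengths $n'$ and $q$.

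Set $d_j=2w$ if $j\ge i_1$, and $d_j=2w+h$ otherwise. On $E_{x'}$,
$$U_n(x')-U_i(x')\ge-d_j\qquad\text{for all } j\le i\le n.$$
In particular $T=U_n(x')-U_j(x')+d_j\ge0$. If $T>2\log L$, then $e^{-2T}\le L^{-4}$. Otherwise we apply (2.6), with $u,v\le C\log L$, to the first walk and to the negated time reversal of the second. This yields
$$\mathbb E_f[e^{-2T};E_x\cap E_{x'}]\le C(\log L)^6(Lq)^{-3/2}.$$
Undoing the tilt,
$$\mathbb P(E_x\cap E_{x'})\le Ce^{-2n'-2q}e^{2h+2w+2d_j}\,\mathbb E_f[e^{-2T};E_x\cap E_{x'}]\le e^{-2n'-2q}e^{3w+2d_j}q^{-3/2}.\tag{4.13}$$

*(Second moment):* Let $Z$ count the points $x\in\Lambda_n$, in a disc of diameter $\ell_{i_0}$ inside $D$, for which $E_x$ holds. By (4.12), $\mathbb EZ\ge ce^{-3w}$.

At most $Ce^{2n'+2q}$ pairs have a given index $j$. By (4.13), the indices $j\ge i_1$ contribute at most $Ce^{7w}$ to $\mathbb EZ^2$. For $j<i_1$ we have $q\ge L/3$, so these indices contribute at most $C(\log L)^2e^{7w}$. Pairs closer than $\ell_{n-2}$, including the diagonal, contribute at most $Ce^{3w}$. Thus $\mathbb EZ^2\le e^{8w}$ and $\mathbb P(Z>0)\ge ce^{-14w}$.

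The square $D$ contains $ce^{2i_0}\ge ce^{16w}$ such discs at mutual distances greater than $2\ell_{i_0}$. Their counts are independent, so w.h.p. some $E_x$ occurs.

*(Outer scales):* The variable $Y_{i_0}(x)$ is independent of $E_x$, and $\mathbb P(Y_{i_0}(x)<-4i_0)\le Ce^{-6i_0}$ by (4.10). The expected number of $x\in\Lambda_n$ for which both events occur is at most $Ce^{3w-4i_0}\to0$. So w.h.p. the point found above has
$$Y(x)\ge-4i_0+2n'-h-w\ge L-h-50w.\qquad∎$$

## 5. What Does the Landscape Look Like, and Where Are the Best Spots?

All results in this section concern the model of Section 3.

### 5.A. The Free-Field Limit

We first address Q1. Define
$$\Gamma(v)=\mathbb E\int\Phi(z,K)\,\Phi(z-v,K)\,dz.$$

**Theorem 5.1** (Scaling limit of the visibility metric). *For every continuous, compactly supported $g$,*
$$\varepsilon^{-1/2}\int g(x)\,(V(x)-m)\,dx\ \longrightarrow\ \mathcal N\Big(0,\iint g(x)g(x')\,\Gamma(x-x')\,dx\,dx'\Big)$$
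*in law. Moreover, $\Gamma(v)=s^2\log(1/|v|)+\Gamma_0+o(1)$ as $v\to0$, for a constant $\Gamma_0$.*

By linearity, the convergence holds jointly for finitely many $g$. If $\int g=0$ and $g$ is replaced by $\lambda^{-2}g(\cdot/\lambda)$, then as $\lambda\to0$ the limiting variance tends to
$$s^2\iint g(x)g(x')\log\frac1{|x-x'|}\,dx\,dx'.$$
So the small-scale limit is $s$ times the whole-plane Gaussian free field.

*Proof.* Integrating (4.1) with no cutoff gives
$$V(x)=\mathbb EV(x)-I(H_x)+\sqrt\varepsilon X^0(x),$$
where $H_x$ is defined like $H$ in Proposition 4.5. By Lemma 4.2(2), $\operatorname{Var}\int gX^0\le C\varepsilon L\to0$.

We have $0\le H_x\le C\varepsilon/|z-x|$, and $H_x/\varepsilon\to\Phi(z-x,K)$ pointwise. So the functions $F_\varepsilon=\varepsilon^{-1}\int g(x)H_x\,dx$ are uniformly bounded, have uniformly bounded support in $z$, and converge pointwise to $F=\int g(x)\Phi(z-x,K)\,dx$. The characteristic function of $\sqrt\varepsilon\,I(F_\varepsilon)$ is $\exp\int\varphi(it\sqrt\varepsilon F_\varepsilon)\,d\nu$. It tends to $\exp(-\frac{t^2}2\mathbb E\int F^2dz)$, which proves the convergence.

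For the expansion of $\Gamma$, write $\Phi$ as $G(0)b_K(u)\mathbf 1\{|u|\le1\}/|u|$ plus a bounded, compactly supported function. The terms of $\Gamma$ that involve the second summand are continuous. By scaling and isotropy, the remaining term is
$$G(0)^2\int_{|z|,\,|z-e_0|\le1/|v|}\frac{\mathbb E[b_K(z)b_K(z-e_0)]}{|z|\,|z-e_0|}\,dz.$$
The integrand is locally integrable and equals $\beta|z|^{-2}+O(|z|^{-3})$ at infinity. The expansion follows. ∎

### 5.B. The Best Spot for Surveillance

The next two theorems answer Q2.

**Theorem 5.2** (Largest visible area). *As $\varepsilon\to0$,*
$$\sup_{x\in D}V(x)=m+\sqrt\varepsilon\,\Big(sL+\sigma\sqrt{2L}-\tfrac34\,s\log L+o_{\mathbb P}(\log L)\Big).$$

The expansion does not depend on $D$. By monotonicity, it holds for every bounded set with nonempty interior.

*Proof.* Use $a,w,h$ as in Proposition 4.7. Let $j_1=4\log L+O(1)$ be the first index with $\ell_{j_1}\le r_1/2$. The fields $X$ and $Y$ are built from the same obstacles. However, $Y(x)-Y_{j_1}(x)$ is independent of the restriction of $X$ to $\mathbb B_{\sqrt\varepsilon}(x)$, and this is enough.

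*(Upper bound):* Consider the $Ce^{2L}L^{14}$ grid points $y=[x]$ with $x\in D$. W.h.p. they all satisfy
$$Y(y)\le L-h+4w,\qquad|X(y)|\le C\sqrt L,\qquad|Y_{j_1}(y)|\le C\sqrt{L\log L}.$$
These bounds follow from Proposition 4.7(1) with (4.4), from (4.7), and from (2.1), respectively. Suppose that one of these points has
$$sY(y)+X(y)>s(L-h+4w)+\sigma\sqrt{2L}+\tau.$$
Then
$$X(y)>\sigma\sqrt{2L}+\tau\qquad\text{and}\qquad Y(y)-Y_{j_1}(y)\ge L-C\sqrt{L\log L}.$$
These two events are independent. By (4.7) and (4.10), their probabilities are at most $2e^{-L-c\tau\sqrt L}$ and $e^{-L+C\sqrt{L\log L}}$. Since $\tau/\sqrt{\log L}\to\infty$, the union bound over $y$ tends to zero. By Proposition 4.5, w.h.p.
$$\sup_DV\le m+\sqrt\varepsilon\,\big(s(L-h+4w)+\sigma\sqrt{2L}+\tau+C\big).$$

*(Lower bound):* For each $x\in\Lambda_n$, choose an $\varepsilon e^{\sqrt L}$-separated set
$$\Xi_x\subset\Lambda_*\cap D\cap\mathbb B_{\sqrt\varepsilon L^{-3}}(x)\qquad\text{with}\qquad\log|\Xi_x|=L-O(\sqrt L).$$
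Call $x$ *bad* if $\max_{\Xi_x}X<\sigma\sqrt{2L}-5\tau$. By Lemma 4.4, this has probability $L^{-\infty}$.

Being bad is independent of the event $U_n(x)-U_{j_1}(x)\ge-\log L$, which has probability at most $Ce^{-2(n-j_1)}L^2$. The expected number of $x\in\Lambda_n$ with both properties is at most $CL^{10}\cdot L^{-\infty}\to0$.

So w.h.p. the point $x$ of Proposition 4.7(2) is not bad. On $\Xi_x$ we have $\Pi=0$ and $Y\ge Y(x)-1$. Proposition 4.5 gives
$$\sup_DV\ge m+\sqrt\varepsilon\,\big(s(L-h-50w)+\sigma\sqrt{2L}-5\tau-C\big).$$
Since $a>0$ is arbitrarily small and $\tau=o(\log L)$, the theorem follows. ∎

### 5.C. The Best Spot for Hiding

Let $K,K'$ be convex bodies. For a point outside their interiors, consider the fraction of rays from it that meet neither body. Let $q(K,K')$ be the infimum of this fraction over all such points.

**Theorem 5.3** (Smallest visible area). *The variable $m^{-1}\inf_{D\cap\mathcal F}V$ converges in law to a variable $\zeta\in[0,\frac12]$ with*
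$$\mathbb P(\zeta>t)=\exp\Big(-\frac{\mu(D)}2\int_{\mathbb R^2}\mathbb P\big(q(K,v+K')\le t\big)\,dv\Big),\qquad0\le t<\tfrac12,$$
*where $K,K'$ are independent with law $Q$.*

*Proof.* Put $r_2=\varepsilon^{9/10}$. The expected number of triples of centers near $D$ with diameter at most $Cr_2$ is $O(\varepsilon^{-3}r_2^4)\to0$. So w.h.p. there is none. For $x\in D\cap\mathcal F$, let $\Theta(x)$ be the set of directions not blocked by obstacles centered in $\mathbb B_{r_2}(x)$. It consists of at most two arcs.

*(Reduction to angles):* We claim that w.h.p., uniformly in $x$,
$$V(x)=m\,|\Theta(x)|/(2\pi)+o(1).\tag{5.1}$$

Use $x_0$ and $S^\circ$ from Proposition 4.5. For a fixed arc $\Theta$, the part of $S^\circ(x_0)$ with directions in $\Theta$ has mean area $G(0)|\Theta|+O(\sqrt\varepsilon)$. By (2.1) for $\sqrt\varepsilon$-blocks, its area is within $C\varepsilon^{1/4}L$ of the mean, w.o.p. A union bound covers all $x_0$ and all arcs with endpoints in $\varepsilon\mathbb Z$, hence all arcs. By (4.8), the estimate extends from $x_0$ to $x$.

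The deleted obstacles centered outside $\mathbb B_{r_2}(x)$ hide an area of at most $CL\varepsilon/r_2=o(1)$. Those centered inside hide exactly the directions outside $\Theta(x)$, up to an area $O(r_2^2)$. This proves (5.1).

*(Reduction to close pairs):* One convex body blocks at most half of the directions, and exactly half at a smooth boundary point. W.h.p. some isolated obstacle lies inside $D$, so $\inf_x|\Theta(x)|\le\pi$. Every point is at distance at least $|v|/2$ from one of two centers that differ by $v$. Hence $q(K,v+K')\ge\frac12-C/|v|$.

Fix $t<\frac12$, and call a pair of obstacles *good* if its value of $q$ is at most $t$. The centers of a good pair are within $C_t\varepsilon$ of each other. W.h.p. no good pair lies within $2r_2$ of $\partial D$. Points that nearly attain $q$ for a good pair lie within $C_t\varepsilon$ of it, and no third obstacle is near them. Consequently, w.h.p., $\inf_x|\Theta(x)|\le2\pi t$ exactly when $D$ contains a good pair.

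*(Poisson limit):* Since $q$ is scale invariant, the expected number of good pairs per unit area is
$$\tfrac12\,\varepsilon^{-2}\int\mathbb P\big(q(K,v+K')\le t\big)\,\varepsilon^2dv,$$
which does not depend on $\varepsilon$. Cut $D$ into equal squares of side comparable to $r_2$. The expected number of good pairs that straddle two squares, or share a square with a third center, tends to zero. The squares are independent, and each contains a good pair with vanishing probability. So the probability of having no good pair tends to the stated exponential. Together with (5.1), this proves the theorem. ∎

### 5.D. Local Extrema

We next address Q3.

**Theorem 5.4** (Poor local extrema are everywhere). *Fix $a\in(0,\frac12)$ and a point $x_0$. W.h.p., the disc $\mathbb B_{\varepsilon^{1-a}}(x_0)$ lies in $\mathcal F$ and contains both a local maximizer and a local minimizer of $V$. Uniformly on this disc, $V=m+O_{\mathbb P}(\sqrt{\varepsilon L})$. W.h.p., $D$ contains at least $cN^{2-2a}$ disjoint discs that each contain local extrema of both kinds.*

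*Proof.* The number of centers within $4\sqrt\varepsilon$ of $x_0$ is tight. So is the ratio of $\sqrt\varepsilon$ to the distance from $x_0$ to the nearest center. Hence w.h.p. $\Pi\le\log L$ on the closed disc, which then meets no obstacle. There $V$ is continuous by dominated convergence, because only a null set of segments from a given point is tangent to an obstacle or ends on its boundary.

By Proposition 4.5 and (4.4), on the closed disc,
$$(V(x)-m)/\sqrt\varepsilon=sY(x_0)+X([x])+O(\log L).$$
Since $\operatorname{Var}Y(x_0)\le CL$, this gives the bound on $V$.

The boundary circle involves only $C\varepsilon^{-a}L^7$ grid points. By (4.7), w.h.p. $|X|\le\sigma\sqrt{3aL}$ at all of them. The open disc contains an $\varepsilon e^{\sqrt L}$-separated set of $M$ grid points with $\log M=2aL-O(\sqrt L)$. By Lemma 4.4, both $X$ and $-X$ reach $\sigma\sqrt{4aL}-5\tau$ on this set. So the maximum and the minimum of $V$ over the closed disc are attained in its interior.

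Finally, pack $c\varepsilon^{-2+2a}$ disjoint discs into $D$. By stationarity and Markov's inequality, w.h.p. at least half of them have this property. ∎

These local maximizers capture only an $O_{\mathbb P}(L^{-1/2})$ fraction of the optimal gain over $m$. These local minimizers see an area $m+o_{\mathbb P}(1)$, whereas the best hiding spot sees at most $m/2+o_{\mathbb P}(1)$. A guarantee of local optimality therefore says little in heavy clutter. The theorem makes no claim about which local extremum a particular descent method selects.

### 5.E. Finding a Nearly Best Surveillance Spot

Finally, we address Q4. The agent knows $\varepsilon$, $m$ and $s$, but not the obstacles. A *measurement* returns $V(x)$ at a chosen point $x\in D$, with value $0$ inside an obstacle. We count measurements, not travel. Put
$$\Delta=L^{2/3},\qquad j_*=n-\lceil\log L\rceil,\qquad\hat V(x)=\max\Big\{\frac{V(x)-m}{s\sqrt\varepsilon},\,-L^2\Big\}.$$

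**Multiscale Search Algorithm**

1. Declare all points of $\Lambda_0$ to be candidates.
2. For $j=0,\dots,j_*$:
   - Score each candidate $y\in\Lambda_j$ by the average of $\hat V$ at $\lceil L^5\rceil$ independent uniform points of $D\cap\mathbb B_{\ell_j}(y)$.
   - Keep $y$ if its score is at least $2j-\Delta$.
   - Declare as candidates the points of $\Lambda_{j+1}$ within $2\ell_j$ of a kept point.
3. Measure $V$ at all points of $\Lambda_n$ within $\ell_{j_*}$ of a point kept at level $j_*$. Return the best one, $\hat x$.

**Theorem 5.5** (Performance of the multiscale search). *W.h.p., the algorithm makes at most $\exp(5L^{2/3})=N^{o(1)}$ measurements and returns a point with*
$$V(\hat x)-m\ge\big(1-CL^{-1/2}\big)\big(\sup_DV-m\big).$$

*Proof.* *(Scores estimate the outer field):* We show that w.o.p. every score equals $Y_j(y)+O(\sqrt L)$. By (2.1) and (4.4), $|Y|\le CL$ on $D$. Proposition 4.5 then gives
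$$Y-C\sqrt L-C\,\Pi\le\hat V\le Y+C\sqrt L.$$
In particular $|\hat V|\le L^2$. By (2.1), conditionally on $\eta$, each score is within $C$ of the spatial mean of $\hat V$ over $D\cap\mathbb B_{\ell_j}(y)$.

The spatial mean of $Y$ differs from $Y_j(y)$ by a Poisson integral whose integrand obeys (4.11), with $y$ in place of $x$. Since $\sqrt\varepsilon/\ell_j\le1/L$, (2.1) bounds the difference by $C\sqrt L$. Each center contributes at most $C\varepsilon$ to $\int\Pi$, and at most $C\ell_j^2/\varepsilon$ centers are relevant. So the spatial mean of $\Pi$ is at most $C$. This proves the claim.

*(Few points are kept):* A kept point satisfies $U_j(y)\ge-2\Delta$. By (4.10), the expected number of such points in $\Lambda_j$ is at most $Ce^{4\Delta}$. Each causes at most $CL^5$ further measurements. Markov's inequality gives the stated count.

*(A good point survives):* The expected number of $x\in\Lambda_n$ with $U_n(x)\ge-2\log L$ and $\min_jU_j(y_j(x))\le-\Delta/2$ is at most
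$$CL^4\max_x\mathbb P_x\Big(\min_jU_j(y_j(x))\le-\Delta/2\Big)\le CL^4\big(ne^{-c\Delta^2/L}+L^{-\infty}\big)\to0,$$
by Lemma 4.6. So for the point $x$ of Proposition 4.7(2), every $y_j(x)$ with $j\le j_*$ is a candidate and is kept. Thus $x$ is measured in Step 3. As $\Pi(x)=0$, Proposition 4.5 gives
$$V(\hat x)\ge V(x)\ge m+\sqrt\varepsilon\,(sL-C\sqrt L).$$
Comparing with Theorem 5.2 completes the proof. ∎

**Remark 5.6** (Adaptivity is needed). By (4.10), $\mathbb P(Y(x)\ge tL)\le C\varepsilon^{t^2}$ for $0<t\le1$. By Proposition 4.5, the best of $N^{\gamma}$ positions fixed in advance, with $0<\gamma<1$, therefore attains at most a $\sqrt\gamma+o_{\mathbb P}(1)$ fraction of the optimal gain.

## 6. Conclusions

For a sensor of finite range among small isotropic Poisson obstacles, we have decomposed the visible area into a log-correlated shadow field and a short-range overlap field. The first yields the Gaussian free field, and the two together determine the best surveillance value to three orders. The best hiding spot comes instead from a single close pair of obstacles. Local optima are abundant and can be poor, but averaging across scales leads to a nearly optimal surveillance spot.

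We have not treated unlimited range, non-Poisson obstacles or three-dimensional environments. It also remains open whether the error $o_{\mathbb P}(\log L)$ in Theorem 5.2 is tight as a family of random variables, and whether it has a limit law.

## Appendix A. Auxiliary Result for Section 4.D

**Lemma A.1** (Coupling with light error). *Let $\zeta_j$ be independent and uniformly light, with $d_W(\zeta_j,\mathcal N(0,1))\le\delta_j$ and $\sum_j\sqrt{\delta_j}\le C$. On an extended probability space there are independent standard normal variables $\gamma_j$ such that $\sum_j|\zeta_j-\gamma_j|$ is light.*

*Proof.* Couple each $\zeta_j$ optimally with a standard normal $\gamma_j$, using independent auxiliary randomness. The errors $d_j=|\zeta_j-\gamma_j|$ are independent and uniformly light, and $\mathbb Ed_j\le\delta_j$. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{td_j}\le1+t\,\mathbb E[d_je^{td_j}]\le1+t\,(\mathbb Ed_j)^{1/2}\big(\mathbb E[d_je^{2td_j}]\big)^{1/2}\le1+C_t\sqrt{\delta_j}.$$
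The product over $j$ is bounded. ∎
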